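\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{sassumption}{Standing assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle_C}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\fin}{\hfill$\square$}

\title{\LARGE\bf The optimal number of communications for average aggregative games with coupling constraints and random populations}
\author{Claude}
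\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rounds of local communication are needed to reach an almost-Nash equilibrium of a strongly monotone average aggregative game with affine coupling constraints. The private data of the $N$ agents are drawn independently from a distribution that nobody knows. The constraints must hold exactly, and every agent must be within $\eps$ of a best response. We determine the answer up to constant factors on every connected network, in terms of one explicit quantity $r_\Gamma$ of the network. For variational equilibria the optimal number of rounds is $r_\Gamma(\eps^3)$. It drops to $r_\Gamma(\eps)$ for regular capacities, and almost every capacity is regular. For fixed $\eps$ this means $\log N$ rounds on a ring, $\sqrt{\log N}$ on a planar grid and $\log\log N$ on an expander, with messages of the size of one strategy. Knowing the distribution would not improve these orders. On a ring, the algorithm of Parise, Gentile and Lygeros provably needs more than $N^2/\log N$ communications per update for the same task.
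\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} an average aggregative game each agent cares about the others only through their average strategy. In applications to energy, traffic and commodity markets this average must also respect capacity limits. Parise, Gentile and Lygeros \cite{PGL} proposed to reach an almost-Nash equilibrium of such a game by averaging $\nu$ times over a sparse network between consecutive updates. They raised the question of how many communications a given precision requires.

If the agents are placed on the network by an adversary, information has to cross the whole network (Remark~\ref{rem:adv}). Large populations, however, are usually modeled as samples from a distribution. One may then hope that each agent needs to hear only from those nearby. Coupling constraints appear to rule this out. A slack of order $1/N$ in a constraint on the average already lets any single agent change its strategy by an amount of order one. Hence a binding constraint must be met from below to precision $\eps/N$, which is far smaller than the sampling error of the entire population. We show that local communication is nevertheless enough, and we determine how much of it is needed.

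\subsection*{Main contributions}

For a network $\Gamma$, let $r_\Gamma(\kappa)$ be the smallest radius at which every family of disjoint balls $B_j$ satisfies $\sum_j e^{-\kappa|B_j|}\le1$. We prove the following for every connected $\Gamma$.
\begin{enumerate}
\item[i)] The optimal number of rounds for an exactly feasible variational $\eps$-Nash equilibrium is of order $r_\Gamma(\eps^3)$. No rank or linear independence condition is imposed on the constraints.
\item[ii)] For regular capacities the optimal order is $r_\Gamma(\eps)$, whether or not the equilibrium is required to be variational. Almost every capacity is regular.
\item[iii)] For fixed small $\eps$ the optimal order is $r_\Gamma(1)$ for both notions. It is attained by exchanging only averages, and it cannot be improved by agents who know the distribution.
\end{enumerate}
The algorithm cuts the network into clusters that never talk to each other. Each agent devotes a small fraction of its strategy to a reserve that responds linearly to the price of its cluster. The reserve makes each cluster meet the constraints exactly and forces the prices of different clusters to be close. Since the constraints are polyhedral, these prices can then be replaced by a single price that is exactly complementary to the global slack.

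\subsection*{Comparison with the literature}

After \cite{PGL}, exact distributed convergence was obtained in \cite{BNG,GP,BBG}, and linear convergence in \cite{CFFMN} for full-rank coupling constraints without individual constraints. See \cite{LPAL} for recent work on nonlinear constraints. These results concern arbitrary populations, so no bound on the number of rounds at their level of generality can be of smaller order than the diameter. We assume more about the population and obtain bounds that are exponentially smaller than the diameter on rings, grids and expanders.

Mean field strategies \cite{HCM} are almost-Nash without any communication. They require a known distribution, and iii) shows that they cannot cope with hard coupling constraints. Local approximation of equilibria has been proven in \cite{NT} for games in which only neighbors interact, whereas here all agents interact. For gossip with independent initial values, rates that do not involve the spectral gap are given in \cite{BeBaGa}.

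The closest algorithmic idea is the random splitting of a resource allocation problem in \cite{POP}. Prices are learned from a sample in \cite{DH}, and similar agents are grouped in \cite{JWBO} to simplify a centralized computation. These works control an objective value or a distance to equilibrium, and neither suffices for the Nash property. We also borrow dual regularization \cite{KNS}, the comparison of Nash and price-taking behavior \cite{PGPKL}, and a standard network decomposition \cite{AGLP}. Our communication model is that of \cite{Lin} with a known network, and optimality on each network is in the spirit of \cite{HWZ}.

\textit{Organization:} Section~\ref{sec:form} contains the model, the algorithm and the main theorem. Section~\ref{sec:aux} collects tools and Section~\ref{sec:proof} gives the proof. Section~\ref{sec:app} compares our algorithm with that of \cite{PGL} on a Cournot game, and Section~\ref{sec:concl} concludes. Known results are stated as propositions.

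\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $\mathbb B_D$ the closed ball of radius $D$ around $0\in\R^n$, and $\Pi_\X$ the projection onto $\X$. For a finite set $C$ of agents, $\av{u}\defeq\frac1{|C|}\sum_{i\in C}u^i$ and $\|u\|_C^2\defeq\frac1{|C|}\sum_{i\in C}\|u^i\|^2$. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that depends only on the quantities $\alpha,M,D,\gamma,\hat A$ introduced below (and so possibly on $n$ and $m$).

\section{Problem formulation and main result}\label{sec:form}

\subsection{Average aggregative games}

Agent $i\in\{1,\dots,N\}$ chooses $x^i\in\X^i\subset\R^n$ and has cost $J^i(x^i,\sigma(x))$, where $\sigma(x)\defeq\frac1N\sum_jx^j$. The coupling constraint is
\[
\sigma(x)\in\Z\defeq\{z\in\R^n\mid\hat Az\le\hat b\},\qquad \hat A\in\R^{m\times n}.
\]
We call $\hat b$ the capacity. The normal cone at $z\in\Z$ is $\Nc(z)=\{\hat A^\top\lambda\mid\lambda\ge0,\ \lambda^\top(\hat b-\hat Az)=0\}$. Equivalently, $p\in\Nc(z)$ if and only if $z$ maximizes $p^\top z'$ over $z'\in\Z$.

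The pair $(\X^i,J^i)$ is the private \emph{type} of agent $i$. The types are drawn independently from a distribution $P$ on a set $\Omega$, whose generic element is written $(\X^\omega,J^\omega)$. We denote by $c^\omega$ and $\rho^\omega\ge0$ the center and radius of a largest ball in $\X^\omega$. All data are measurable in $\omega$.

\begin{sassumption}
Each $\X^\omega\subseteq\mathbb B_D$ is non-empty, compact and convex. On $\X^\omega\times\mathbb B_D$ the function $J^\omega(z_1,z_2)$ is $\alpha$-strongly convex in $z_1$, and its gradient is bounded by $M$ and $M$-Lipschitz, where $M\ge\alpha>0$. \fin
\end{sassumption}

\begin{definition}[Almost-Nash equilibria]\label{def:NE}
Let $x^i\in\X^i$ for all $i$ and $\sigma(x)\in\Z$. Then $x$ is an $\eps$-Nash equilibrium if
\[
J^i(x^i,\sigma(x))\le J^i(y,\sigma(y,x^{-i}))+\eps
\]
for all $i$ and all $y\in\X^i$ with $\sigma(y,x^{-i})\in\Z$. It is a variational $\eps$-Nash equilibrium if there is one price $p\in\Nc(\sigma(x))$ such that
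\begin{equation}\label{eq:vNE}
J^i(x^i,\sigma(x))+p^\top x^i\le J^i(y,\sigma(y,x^{-i}))+p^\top y+\eps
\end{equation}
for all $i$ and all $y\in\X^i$. \fin
\end{definition}

The first notion is \cite[Definition 1]{PGL}. The second implies the first, because a feasible deviation has $p^\top(y-x^i)\le0$. For a convex game and $\eps=0$ it is the variational equilibrium that \cite{PGL} approximates.

\subsection{Communication limitations}

The agents are the nodes of a connected undirected graph $\Gamma$, and $\B(i,r)$ is the set of nodes within distance $r$ of $i$. For an integer $t\ge1$, a \emph{$t$-round algorithm} assigns to each agent a strategy $x^i\in\X^i$ that is a function of the types and of independent private random seeds in $\B(i,t)$. This is what $t$ rounds of unrestricted messages can achieve. The algorithm may depend on $\Gamma$, $\hat A$, $\hat b$, $\eps$ and the constants in the assumptions, but not on $P$. We say that it \emph{finds} an equilibrium if its output is one with probability at least $9/10$.

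\begin{definition}[Sampling radius]
Let $\Psi(r,\kappa)$ be the maximum of $\sum_je^{-\kappa|B_j|}$ over all families of pairwise disjoint balls $B_j=\B(i_j,r)$. The sampling radius is
\[
r_\Gamma(\kappa)\defeq\min\{r\in\{1,2,\dots\}\mid\Psi(r,\kappa)\le1\}.\tag*{$\square$}
\]
\end{definition}

The largest number of disjoint balls lies between $N/\max_i|\B(i,2r)|$ and $N$. For $N^{-1/2}\le\kappa\le1$ this gives the following orders.
\begin{center}
\begin{tabular}{l|ccc}
 & ring & $d$-dimensional grid & bounded-degree expander\\ \hline
$\diam\Gamma$ & $N$ & $N^{1/d}$ & $\log N$\\
$r_\Gamma(\kappa)$ & $\kappa^{-1}\log N$ & $(\kappa^{-1}\log N)^{1/d}$ & $\log(\kappa^{-1}\log N)$
\end{tabular}
\end{center}

\subsection{Main result: An optimal local algorithm}

\begin{assumption}[Monotonicity]\label{as:mon}
For every finite set $C$ of agents with types in $\Omega$, the operator $u\mapsto[\nabla_{z_1}J^i(u^i,\av u)]_{i\in C}$ is $\alpha$-strongly monotone on $\prod_{i\in C}\X^i$. \fin
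\end{assumption}

This holds if \cite[Assumption 3]{PGL} holds with constant $\alpha$ for all large populations with types in $\Omega$. Indeed, replicating $C$ many times makes the effect of a single agent on the average vanish.

\begin{assumption}[Room to maneuver]\label{as:room}
There are $\gamma>0$ and $z_0\in\Z$ such that $\E\rho^\omega\ge\gamma$ and every point within distance $\gamma$ of $z_0$ equals $\E y^\omega$ for some measurable selection $y^\omega\in\X^\omega$. \fin
\end{assumption}

The agents need not know $z_0$, and equality constraints are allowed. Set $\Lambda\defeq4MD/\gamma$. The response of a type to an average $s\in\mathbb B_D$ and a price $p\in\R^n$ is
\[
\xi^\omega(s,p)\defeq\operatorname*{argmin}_{y\in\X^\omega}\ J^\omega(y,s)+p^\top y .
\]
The \emph{demand} $S(p)$ is the solution of $s=\E\,\xi^\omega(s,p)$, which exists and is unique by Lemma~\ref{lem:demand}.

\begin{definition}[Regular capacity]\label{def:reg}
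The capacity $\hat b$ is $L$-regular, with $L\ge1$, if there is $p^*$ such that $\|p-p^*\|\le L\|z-S(p)\|$ whenever $z\in\Z$, $p\in\Nc(z)$ and $\|p\|\le\Lambda$. \fin
\end{definition}

The algorithm has two parameters, a radius $R\in\mathbb N$ and a reserve fraction $\tau\in(0,1/2)$. Fix a maximal family of disjoint balls of radius $R$, and assign each agent to the nearest center, breaking ties by the index of the center. This partition into \emph{clusters} depends only on $\Gamma$ and $R$ and is computed offline. Each cluster contains its ball. It also contains a shortest path from each of its members to its center, of length at most $2R$ by maximality. Hence a cluster average is computed exactly in $4R$ rounds, by summing along a tree and broadcasting back.

\begin{algorithm}[ht]
\caption{Local algorithm, run by each cluster $C$}\label{alg}
\textbf{Initialize:} Compute $\av c$ and $\av\rho$. If $\av\rho<\gamma/2$, output $x^i=c^i$ and stop. Otherwise set $u^i=c^i$ and
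\[
\beta_C\defeq\frac{\tau\av\rho}{2\Lambda},\quad v_C(s)\defeq(1-\tau)s+\tau\av c,\quad h_C(s)\defeq\frac{v_C(s)-\Pi_\Z[v_C(s)]}{\beta_C},\quad \ell\defeq2M+\frac{4\Lambda}{\gamma\tau}.
\]
\textbf{Iterate} $\lceil8\ell^2\alpha^{-2}\log(1/\tau)\rceil$ \textbf{times:}
\[
s\leftarrow\av u,\qquad u^i\leftarrow\Pi_{\X^i}\big[u^i-\alpha\ell^{-2}\big(\nabla_{z_1}J^i(u^i,s)+h_C(s)\big)\big].
\]
\textbf{Output:}
\[
s\leftarrow\av u,\qquad w^i\leftarrow\xi^i(s,h_C(s)),\qquad p_C\leftarrow h_C(\av w),
\]
\[
x^i\leftarrow\Pi_{\X^i}\Big[(1-\tau)w^i+\tau\Big(c^i-\frac{\rho^i}{2\Lambda}\,p_C\Big)\Big].
\]
\end{algorithm}

The output of an agent depends only on its cluster, so Algorithm~\ref{alg} is a $4R$-round algorithm. If messages are limited to $n+1$ real numbers, it takes $O(R\,\tau^{-2}\log(1/\tau))$ rounds.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be any connected network, and consider games that satisfy Assumptions~\ref{as:mon} and~\ref{as:room}. There is $K=K(\alpha,M,D,\gamma,\hat A)$ such that the following holds for $\eps\in(0,1]$ and $N\ge K/\eps$.
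\begin{enumerate}
\item[1)] With $\tau$ of order $\eps$, Algorithm~\ref{alg} finds a variational $\eps$-Nash equilibrium in $4R\le K\,r_\Gamma(\eps^3)$ rounds.
\item[2)] If $\hat b$ is $L$-regular, it does so with $\tau$ of order $\eps/L$ in $4R\le KL^2\,r_\Gamma(\eps)$ rounds. For every $P$, Lebesgue-almost every $\hat b\in\R^m$ is $L$-regular for some finite $L$.
\end{enumerate}
Conversely, let $n=m=\hat A=1$ and $(\alpha,M,D,\gamma)=(\frac12,5,2,\frac12)$. There is an absolute constant $c_0>0$ such that the following holds for $\eps\le c_0$ and $N\ge1/\eps$.
\begin{enumerate}
\item[3)] An algorithm that finds a variational $\eps$-Nash equilibrium for all $(P,\hat b)$ needs $c_0\,r_\Gamma(\eps^3)$ rounds.
\item[4)] An algorithm that finds an $\eps$-Nash equilibrium whenever $\hat b$ is $1$-regular needs $c_0\,r_\Gamma(\eps)$ rounds.
\item[5)] There is one pair $(P,\hat b)$ for which finding an $\eps$-Nash equilibrium needs $r_\Gamma(1)$ rounds, even if $P$ is known. \fin
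\end{enumerate}
\end{theorem}

Lemma~\ref{lem:radius} gives $r_\Gamma(\eps^3)\le3\lceil\eps^{-3}\rceil r_\Gamma(1)$. For fixed $\eps$, statements 1) and 5) therefore match, even with messages of $n+1$ numbers.

\section{Auxiliary results}\label{sec:aux}

\subsection{The sampling radius}

The next lemma trades constants in the exponent of $\Psi$ for constants in the radius. It is the reason why our bounds match on irregular networks.

\begin{lemma}\label{lem:radius}
Let $t,k\ge1$ be integers.
\begin{enumerate}
\item[a)] If $3kt\le\frac12\diam\Gamma$, then $\Psi(3kt,\kappa)\le\Psi(t,k\kappa)/k$.
\item[b)] If $\Psi(t,k\kappa)\le k$ or $3kt>\frac12\diam\Gamma$, then $r_\Gamma(\kappa)\le3kt$. \fin
\end{enumerate}
\end{lemma}
\begin{proof}
a) Every node $i$ starts a shortest path of length at least $\frac12\diam\Gamma$. Take its nodes at distance $0,2t+1,\dots,(k-1)(2t+1)$ from $i$. The balls $B_1,\dots,B_k$ of radius $t$ around them are disjoint and lie in $B=\B(i,3kt)$. By the inequality of arithmetic and geometric means,
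\[
e^{-\kappa|B|}\le\prod_le^{-\kappa|B_l|}\le\frac1k\sum_le^{-k\kappa|B_l|}.
\]
Now sum over a family of disjoint balls $B$.

b) If $3kt>\frac12\diam\Gamma$, any two balls of radius $3kt$ meet, so $\Psi(3kt,\kappa)\le1$. Otherwise use a).
\end{proof}

\subsection{Known results}

\begin{proposition}[Hoffman \cite{Hof}]\label{pr:hof}
There is $H=H(\hat A)$ such that $\dist(p,\bigcap_j\mathcal K_j)\le H\max_j\dist(p,\mathcal K_j)$ for all $p$ and every family of cones $\mathcal K_j$, each generated by a subset of the rows of $\hat A$. \fin
\end{proposition}

To obtain this form, describe each cone by homogeneous inequalities with unit normals and apply Hoffman's error bound to the combined system. Only finitely many systems occur.

\begin{proposition}[Mignot \cite{Mig}]\label{pr:mig}
Let $\mathcal M$ be a maximal monotone operator on $\R^m$. For almost every $y$ there are $\lambda^*$ and $L'$ such that $\|\lambda-\lambda^*\|\le L'\|y'-y\|$ for all $y'$ near $y$ and all $\lambda\in\mathcal M(y')$. \fin
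\end{proposition}

In the interior of the domain this follows from differentiability almost everywhere, and outside its closure it is vacuous. The remaining points form a null set, since the domain is nearly convex \cite[Theorem 12.41]{RW}.

\begin{proposition}[Uniform concentration]\label{pr:conc}
Let $g_1,\dots,g_V$ be independent copies of a random function $g:\mathbb B_\Lambda\to\R^l$ that is bounded by $K_1$ and $K_1$-Lipschitz. Then $\sup_p\|\frac1V\sum_jg_j(p)-\E g(p)\|>\delta$ has probability at most $K_2e^{-\delta^2V/K_2}$, where $K_2$ depends only on $K_1,\Lambda,n,l$. \fin
\end{proposition}

This is Dudley's entropy bound, which gives an expected supremum of order $V^{-1/2}$, followed by the bounded differences inequality \cite[Chapters 6 and 13]{BLM}.

\begin{proposition}[Bretagnolle--Huber {\cite[Lemma 2.6]{Tsy}}]\label{pr:BH}
Let $\mathbb P_q$ be the law of $V$ independent Bernoulli$(q)$ variables, together with independent randomness whose law does not depend on $q$. For $q,q'\in[\frac14,\frac34]$ and disjoint events $U,U'$,
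\[
\mathbb P_q(U^c)+\mathbb P_{q'}(U'^c)\ge\tfrac12e^{-6(q-q')^2V}.\tag*{$\square$}
\]
\end{proposition}

Here $6(q-q')^2$ bounds the Kullback--Leibler divergence of one sample.

\subsection{Demand functions}

Strong convexity gives
\begin{equation}\label{eq:lip}
\alpha\|\xi^\omega(s,p)-\xi^\omega(s',p')\|\le M\|s-s'\|+\|p-p'\|.
\end{equation}

\begin{lemma}\label{lem:demand}
For every $p$ and every finite set $C$ of agents, the equations $s=\av{\xi(s,p)}$ and $s=\E\,\xi^\omega(s,p)$ have unique solutions $S_C(p)$ and $S(p)$ in $\mathbb B_D$. Moreover,
\begin{align}
\alpha\|S_C(p)-S_C(p')\|^2&\le-(p-p')^\top(S_C(p)-S_C(p')),\label{eq:coco}\\
\|S_C(p)-s\|&\le(1+M/\alpha)\,\|\av{\xi(s,p)}-s\|\qquad\forall s\in\mathbb B_D,\label{eq:resid}
\end{align}
and \eqref{eq:coco} also holds for $S$. \fin
\end{lemma}
\begin{proof}
Solutions exist by Brouwer's theorem. Let $s'$ solve the first equation for the price $p'$, and put $u'^i=\xi^i(s',p')$ and $u^i=\xi^i(s,p)$. Add the optimality conditions of $u^i$ and $u'^i$, average over $C$, and replace $s$ by $\av u$ in the gradient. Assumption~\ref{as:mon} yields
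\[
\alpha\|u-u'\|_C^2\le-(p-p')^\top\av{u-u'}+M\|s-\av u\|\,\|u-u'\|_C .
\]
Since $\|\av{u-u'}\|\le\|u-u'\|_C$, taking $p=p'$ gives \eqref{eq:resid} and uniqueness. Taking $s=S_C(p)$ gives \eqref{eq:coco}. If $s$ solves the second equation, then \eqref{eq:resid} and the law of large numbers give $S_C(p)\to s$ almost surely along a growing sample. Hence $s$ is unique and \eqref{eq:coco} passes to the limit.
\end{proof}

Call a cluster \emph{$\delta$-typical} if
\[
\sup_{\|p\|\le\Lambda}\|S_C(p)-S(p)\|\le\delta,\qquad\|\av c-\E c^\omega\|\le\delta,\qquad|\av\rho-\E\rho^\omega|\le\delta .
\]

\begin{lemma}\label{lem:typ}
There is $1\le K_0\lesssim1$ such that a cluster $C$ fails to be $\delta$-typical with probability at most $K_0e^{-\delta^2|C|/K_0}$. \fin
\end{lemma}
\begin{proof}
The function $p\mapsto[\xi^\omega(S(p),p);c^\omega;\rho^\omega]$ is bounded, and it is Lipschitz by \eqref{eq:lip} and \eqref{eq:coco}. Apply Proposition~\ref{pr:conc} to it, and then \eqref{eq:resid} with $s=S(p)$.
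\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first show that Algorithm~\ref{alg} succeeds whenever all clusters are typical. We then choose its parameters, and finally prove the lower bounds.

\subsection{From cluster prices to a single price}

\begin{theorem}\label{thm:det}
There is $\tau_0\gtrsim1$ with the following property. If $\tau\le\tau_0$ and all clusters are $\delta$-typical with $\delta\le\gamma/8$, then Algorithm~\ref{alg} outputs a variational $\eps'$-Nash equilibrium with
\[
\eps'\lesssim\tau+\Delta^2+1/N .
\]
One can take $\Delta=\delta/\tau$ always, $\Delta=L(\delta+\tau)$ if $\hat b$ is $L$-regular, and $\Delta=0$ if there is only one cluster. \fin
\end{theorem}

\begin{proof}
\emph{Step 1: The cluster equilibrium.} Typicality gives $\av\rho\ge\gamma/2$, so $\beta_C\ge\gamma\tau/(4\Lambda)$. The map $I-\Pi_\Z$ is monotone and $1$-Lipschitz. Hence
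\[
u\mapsto[\nabla_{z_1}J^i(u^i,\av u)+h_C(\av u)]_{i\in C}
\]
is $\alpha$-strongly monotone and $\ell$-Lipschitz in $\|\cdot\|_C$. The iteration is the projection method for this operator \cite[Section 12.1]{FP}, and it contracts by the factor $(1-\alpha^2/\ell^2)^{1/2}$. Let $\bar u$ be its fixed point, and set
\[
\bar s_C\defeq\av{\bar u},\qquad\bar p_C\defeq h_C(\bar s_C),\qquad\bar z_C\defeq\Pi_\Z[v_C(\bar s_C)].
\]
Then $\bar u^i=\xi^i(\bar s_C,\bar p_C)$ and so $\bar s_C=S_C(\bar p_C)$. By the definition of $h_C$,
\begin{equation}\label{eq:clear}
\bar p_C\in\Nc(\bar z_C),\qquad\bar z_C=Z_C(\bar p_C),\qquad\text{where } Z_C(p)\defeq(1-\tau)S_C(p)+\tau\av c-\beta_Cp .
\end{equation}
The last iterate satisfies $\|u-\bar u\|_C\le2D\tau^4$. Since $h_C$ is $O(1/\tau)$-Lipschitz, \eqref{eq:lip} gives
\begin{equation}\label{eq:num}
\max_{i\in C}\|w^i-\bar u^i\|\lesssim\tau^3,\qquad\|p_C-\bar p_C\|\lesssim\tau^2 .
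\end{equation}

\emph{Step 2: Prices are bounded.} We claim that $\|\bar p_C\|\le\Lambda$. Suppose not, and put $e=\bar p_C/\|\bar p_C\|$. Take a selection with $\E y^\omega=z_0-\gamma e$. Comparing $y^\omega$ with the response to the price $\Lambda e$ gives
\[
\Lambda e^\top\big(\xi^\omega(S(\Lambda e),\Lambda e)-y^\omega\big)\le2MD .
\]
Taking expectations, $e^\top S(\Lambda e)\le e^\top z_0-\gamma/2$. Now \eqref{eq:clear}, \eqref{eq:coco} and typicality give
\[
e^\top z_0\le e^\top\bar z_C\le e^\top S_C(\bar p_C)+2\tau D\le e^\top S_C(\Lambda e)+2\tau D\le e^\top z_0-\gamma/2+\delta+2\tau D .
\]
This is impossible for $\tau\le\gamma/(16D)$.

\emph{Step 3: Prices are close.} Let $C,C'$ be clusters and $d=\bar p_C-\bar p_{C'}$. By typicality, $\|Z_C-Z_{C'}\|\le3\delta$ on $\mathbb B_\Lambda$. Monotonicity of the normal cone and \eqref{eq:coco} give
\[
0\le d^\top(\bar z_C-\bar z_{C'})\le d^\top\big(Z_C(\bar p_C)-Z_C(\bar p_{C'})\big)+3\delta\|d\|\le-\beta_C\|d\|^2+3\delta\|d\| .
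\]
Thus $\|d\|\lesssim\delta/\tau$. If $\hat b$ is $L$-regular, we use instead $\|\bar z_C-S(\bar p_C)\|\le\delta+3\tau D$, which gives $\|d\|\lesssim L(\delta+\tau)$. Finally, $\|\bar s_C-\bar s_{C'}\|\le2\delta+\|d\|/\alpha$. For each of the three choices of $\Delta$ we obtain
\begin{equation}\label{eq:agree}
\|\bar p_C-\bar p_{C'}\|+\|\bar s_C-\bar s_{C'}\|\lesssim\Delta\qquad\text{for all clusters }C,C' .
\end{equation}

\emph{Step 4: Exact feasibility and exact complementarity.} For small $\tau_0$, Step 2 and \eqref{eq:num} give $\|p_C\|\le2\Lambda$. Hence $c^i-\rho^ip_C/(2\Lambda)\in\X^i$, and the last projection in Algorithm~\ref{alg} has no effect. It follows that $\|x^i-\bar u^i\|\lesssim\tau$ and
\[
\av x=v_C(\av w)-\beta_Cp_C=\Pi_\Z[v_C(\av w)]\in\Z,\qquad p_C\in\Nc(\av x).
\]
These relations are exact although the iteration was stopped early. As $\sigma(x)$ is a convex combination of the cluster averages, it lies in $\Z$.

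Let $\mathcal K\defeq\bigcap_C\Nc(\av x)$. Fix a cluster $C_0$ and put $p\defeq\Pi_{\mathcal K}[p_{C_0}]$, so that $\|p\|\le2\Lambda$. Every $\av x$ maximizes $p^\top z$ over $\Z$, hence so does $\sigma(x)$. Thus $p\in\Nc(\sigma(x))$. By \eqref{eq:num} and \eqref{eq:agree}, the vector $p_{C_0}$ is within $O(\Delta+\tau)$ of each cone $\Nc(\av x)$. Proposition~\ref{pr:hof}, whose constant does not depend on the number of clusters, gives $\|p-p_{C_0}\|\lesssim\Delta+\tau$. Therefore
\begin{equation}\label{eq:close}
\|p-\bar p_C\|+\|\sigma(x)-\bar s_C\|\lesssim\Delta+\tau\qquad\text{for every }C .
\end{equation}

\emph{Step 5: Incentives.} Let $i\in C$ and $\phi(y)\defeq J^i(y,\sigma(x))+p^\top y$. The optimality condition of $\bar u^i=\xi^i(\bar s_C,\bar p_C)$ and \eqref{eq:close} give
\[
\nabla\phi(\bar u^i)^\top(y-\bar u^i)\ge-g\|y-\bar u^i\|\quad\forall y\in\X^i,\qquad\text{with }g\lesssim\Delta+\tau .
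\]
By strong convexity, $\phi(y)\ge\phi(\bar u^i)-g^2/(2\alpha)$. Also $\phi(x^i)-\phi(\bar u^i)\le(M+2\Lambda)\|x^i-\bar u^i\|\lesssim\tau$. Finally, replacing $\sigma(x)$ by $\sigma(y,x^{-i})$ changes the cost by at most $2MD/N$. This proves \eqref{eq:vNE} with $\eps'$ in place of $\eps$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of statements 1) and 2)]
For statement 1) put $\kappa=\eps^3$ and $L=1$ in the formulas below. For statement 2) put $\kappa=\eps$. With a constant $a\in(0,1)$, set
\[
\tau=\frac{a\eps}L,\qquad\delta=\frac{a^2\sqrt\kappa}L,\qquad k=\Big\lceil\frac{10K_0L^2}{a^4}\Big\rceil,\qquad R=3k\,r_\Gamma(\kappa).
\]
In both cases Theorem~\ref{thm:det} allows $\Delta\le2a\sqrt\eps$. If $a$ is small and $K$ is large, it therefore gives $\eps'\le\eps$ whenever all clusters are $\delta$-typical.

Suppose that $R\le\frac12\diam\Gamma$. The clusters contain disjoint balls of radius $R$, and $\delta^2/K_0\ge\kappa/k$. By Lemmas~\ref{lem:typ} and~\ref{lem:radius}a), the probability that some cluster is not $\delta$-typical is at most
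\[
K_0\Psi(R,\kappa/k)\le K_0\Psi(r_\Gamma(\kappa),\kappa)/k\le1/10 .
\]
If $R>\frac12\diam\Gamma$, there is one cluster. It is $\gamma/8$-typical with probability at least $9/10$ because $N\ge K$, and we use $\Delta=0$.

It remains to show that almost every capacity is regular. By Lemma~\ref{lem:demand}, the map $\lambda\mapsto-\hat AS(\hat A^\top\lambda)$ is continuous and monotone. Its sum $\mathcal H$ with the normal cone of $\R^m_{\ge0}$ is maximal monotone and does not depend on $\hat b$. Let $p=\hat A^\top\lambda\in\Nc(z)$, with $\lambda\ge0$ and $\lambda^\top(\hat b-\hat Az)=0$. Then $\hat Az-\hat b$ is normal to $\R^m_{\ge0}$ at $\lambda$, so
\[
\lambda\in\mathcal H^{-1}\big(-\hat b+\hat A(z-S(p))\big).
\]
For almost every $\hat b$, Proposition~\ref{pr:mig} gives the inequality of Definition~\ref{def:reg}, with $p^*=\hat A^\top\lambda^*$, whenever $\|z-S(p)\|$ is below some positive threshold. Since $\|p\|\le\Lambda$, increasing $L$ removes this restriction.
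\end{proof}

\begin{remark}
The output is also close to any solution $\bar x$ of the variational inequality of \cite{PGL}. Indeed, take $y=x^i+\frac\alpha M(\bar x^i-x^i)$ in \eqref{eq:vNE}. Smoothness gives $\nabla\phi(x^i)^\top(x^i-\bar x^i)\le O(\eps+1/N)+\frac\alpha2\|x^i-\bar x^i\|^2$. Average over $i$, and use $p\in\Nc(\sigma(x))$, the variational inequality at $\bar x$ and Assumption~\ref{as:mon}. This yields $\frac1N\|x-\bar x\|^2\lesssim\eps+1/N$. \fin
\end{remark}

\subsection{Lower bounds}

The three games below satisfy our assumptions with the constants stated in Theorem~\ref{thm:main}. We fix a $t$-round algorithm and take $c_0$ small enough. We repeatedly use the following fact: if independent events have a union of probability at most $1/2$, then their probabilities sum to at most $\log2$.

\begin{proof}[Proof of statement 4)]
Let $\X^i=[-2,2]$ and $J^i=\frac12(z_1-\theta^i-z_2/2)^2$, where $\theta^i$ is Bernoulli$(q)$. The capacity $\hat b=100$ never binds. It is $1$-regular with $p^*=0$, because $\Lambda=80$.

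Each agent can reach zero cost. At an $\eps$-Nash equilibrium, $Y^i\defeq x^i-\theta^i$ is thus within $\sqrt{2\eps}$ of $\sigma(x)/2$. Averaging over $i$ shows that $\sigma(x)/2$ is within $\sqrt{2\eps}$ of $\sigma(\theta)$. By Chebyshev's inequality, $|\sigma(\theta)-q|\le\sqrt\eps$ with probability at least $3/4$. So with probability at least $1/2$ we have $|Y^i-q|\le4\sqrt\eps$ for all $i$.

Take disjoint balls $B_j=\B(i_j,t)$. The variables $Y^{i_j}$ are independent, so $\sum_j\mathbb P_q(|Y^{i_j}-q|>4\sqrt\eps)\le\log2$. Add these inequalities for $q=\frac12$ and $q=\frac12+9\sqrt\eps$, and apply Proposition~\ref{pr:BH} in each ball. We get $\Psi(t,486\eps)\le4\log2$. Lemma~\ref{lem:radius}b) gives $r_\Gamma(\eps)\le1458\,t$.
\end{proof}

\begin{remark}\label{rem:adv}
In this game each agent must estimate $\sigma(\theta)$. If $t<\frac12\diam\Gamma$, some ball of radius $t$ contains at most $N/2$ agents. An adversary can then change $\sigma(\theta)$ by at least $1/2$ without the center noticing. Hence arbitrary populations require $\frac12\diam\Gamma$ rounds. \fin
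\end{remark}

For statement 3) we build a game whose price must rise from $0$ to $1$ while the distribution changes by about $\eps$. Distant agents must nevertheless agree on the price to within $\sqrt\eps$. Moving a Bernoulli parameter in small steps is a familiar device in lower bounds for reproducible estimation \cite{ILPS}.

\begin{proof}[Proof of statement 3)]
By statement 4), $R\defeq\max\{t,30r_\Gamma(\eps)\}\lesssim t$. If $30r_\Gamma(\eps)>\frac12\diam\Gamma$, we are done by Lemma~\ref{lem:radius}b). Otherwise Lemma~\ref{lem:radius}a), with $k=10$ and $\kappa=\eps/10$, implies
\begin{equation}\label{eq:big}
e^{-\eps|\B(i,R)|}\le1/10\qquad\text{for all }i .
\end{equation}

Let $\hat b=1/2$. With probability $\eps$ an agent is \emph{elastic}, with $\X^i=[-1,1]$ and $J^i=\frac12z_1^2$. Otherwise it has $\X^i=[-1,\theta^i]$ and $J^i=\frac12(z_1-4)^2$, where $\theta^i$ is Bernoulli$(q)$. Put $w=\sqrt{2\eps}$. At a variational $\eps$-Nash equilibrium with price $p\ge0$, every elastic agent satisfies
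\begin{equation}\label{eq:reveal}
|x^i+\min\{p,1\}|\le w .
\end{equation}
If $p\le1$, every other agent satisfies $x^i\ge\theta^i-\eps$.

Put $a=4\eps+6/\sqrt N$ and $q_\pm=\frac12\pm a$. Consider the fraction of elastic agents and the fraction of inelastic agents with $\theta^i=1$. With probability at least $17/18$, both are within $3/\sqrt N$ of their means. Suppose that this happens and that the algorithm succeeds, which has probability above $0.8$. For $q=q_-$ we have $\sigma(x)\le q+\eps+6/\sqrt N<\frac12$, so $p=0$. For $q=q_+$, a price $p\le1$ would give $\sigma(x)\ge q-3\eps-6/\sqrt N>\frac12$, so $p>1$.

Take disjoint balls $B_j=\B(i_j,2R)$, $j=1,2,\dots$ Let $Y_j$ be minus the strategy of the elastic agent of lowest index in $\B(i_j,R)$, and leave $Y_j$ undefined if there is none. Inequalities involving an undefined $Y_j$ count as false. Each $Y_j$ depends only on $B_j$, and by \eqref{eq:big} it is defined with probability at least $0.9$. Let $m_q$ be a median of $Y_1$ given that it is defined. Then $Y_1\le m_q$ and $Y_1\ge m_q$ each have probability at least $0.45$. The previous paragraph and \eqref{eq:reveal} give
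\begin{equation}\label{eq:ends}
m_{q_-}\le w,\qquad m_{q_+}\ge1-w .
\end{equation}

By \eqref{eq:reveal}, the algorithm fails if $Y_1\le m_q$ and $Y_j>m_q+2w$ for some $j\ge2$. By independence, the second of these events has probability at most $0.1/0.45<1/4$. The same holds for deviations downward. Hence, for every $q$,
\begin{equation}\label{eq:sum}
\sum_{j\ge2}\mathbb P_q(|Y_j-m_q|>2w)\le\log2 .
\end{equation}

Divide $[q_-,q_+]$ into $\lfloor1/(10w)\rfloor$ equal intervals. By \eqref{eq:ends}, the endpoints $q,q'$ of one of them satisfy $|m_q-m_{q'}|>4w$. Moreover $(q-q')^2\lesssim a^2\eps\lesssim\eps^3+1/N$. Condition on the set of elastic agents, whose law does not depend on $q$, and apply Proposition~\ref{pr:BH} in $B_j$ when $Y_j$ is defined. This gives
\[
\mathbb P_q(|Y_j-m_q|>2w)+\mathbb P_{q'}(|Y_j-m_{q'}|>2w)\ge0.45\,e^{-6(q-q')^2|B_j|}.
\]
Sum over $j\ge2$, use \eqref{eq:sum} and $|B_j|\le N$, and add $1$ for the first ball. We obtain $\Psi(2R,k\eps^3)\le k$ for an absolute integer $k$. By Lemma~\ref{lem:radius}b), $r_\Gamma(\eps^3)\le6kR\lesssim t$.
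\end{proof}

\begin{proof}[Proof of statement 5)]
Let $\hat b=1/4$ and $J^i=\frac12(z_1-4)^2$. With probability $1/2$ an agent is flexible, with $\X^i=[-1,1]$. Otherwise it is a fixed load, with $\X^i=\{0\}$ or $\X^i=\{1\}$ equally likely. With probability at least $0.99$, the average of $\max\X^i$ exceeds $0.7$. On this event, the total slack $s=N/4-\sum_ix^i$ of an $\eps$-Nash equilibrium lies in $[0,1)$. Indeed, $s\ge1$ would force $x^i\ge1-\eps$ for all flexible agents, and then $\sigma(x)>1/4$. So $s\in[0,1)$ with probability at least $0.89$.

Take disjoint balls $B_j$ of radius $t$ and condition on the set of flexible agents. Suppose that some $B_j$ contains none. Switching the load at its center changes no other output, because the agents in $B_j$ have no choice and those outside do not see the center. The switch thus changes $s$ by exactly $1$, so $s\in[0,1)$ has conditional probability at most $1/2$. Such a ball therefore exists with probability at most $0.22$, and $\sum_j2^{-|B_j|}\le\log2$. Hence $\Psi(t,1)\le1$ and $t\ge r_\Gamma(1)$.
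\end{proof}

\section{Application: Cournot game with market capacities}\label{sec:app}

\subsection{Game definition}

Firm $i$ sells $x^i\in\X^i$ in $n$ markets and has cost $a^i(x^i)-\varphi(\sigma(x))^\top x^i$, with smooth production cost $a^i$ and smooth inverse demand $\varphi$. The market capacities impose $\sigma(x)\le\hat b$. Assumption~\ref{as:mon} holds if each $a^i$ is $\alpha$-strongly convex and $-\varphi$ is monotone. Assumption~\ref{as:room} holds if $0\in\X^\omega$, $\hat b>0$ and $\E\rho^\omega>0$, as one sees by shrinking the inscribed balls toward the origin. For fixed $\eps$, Algorithm~\ref{alg} then finds an $\eps$-Nash equilibrium on a ring in $O(\log N)$ rounds in total, exchanging only averages.

\subsection{Comparison with repeated averaging}

We show that this gain cannot be obtained by a better analysis of \cite{PGL}. Take one market with a constant price, and measure sales from the capacity per firm:
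\begin{equation}\label{eq:ring}
J^i=\tfrac12(x^i-\theta^i)^2,\qquad\X^i=[-D,D],\qquad\sigma(x)\le0,\qquad\theta^i\text{ uniform on }\{1,3\}.
\end{equation}
Let $T$ be the ring matrix with $T_{ii}=\frac12$ and $T_{i,i\pm1}=\frac14$. By \cite[Theorem 3]{PGL}, the algorithm of that paper with $\nu$ communications per update converges to the projection $\bar x_\nu$ of $\theta$ onto $\{x\in[-D,D]^N\mid T^\nu x\le0\}$.

\begin{theorem}\label{thm:ring}
There are absolute constants $D,\eps_0>0$ with the following property. For all large $N$ and each $1\le\nu\le N^2/\log N$, with probability at least $9/10$ the point $\bar x_\nu$ is not an $\eps_0$-Nash equilibrium of \eqref{eq:ring}. \fin
\end{theorem}

The proof is in the Appendix. The overlapping local constraints of \cite{PGL} cannot all be tight, and their slacks add up to a profitable deviation. Disjoint clusters can all be tight at once.

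\section{Conclusions and future work}\label{sec:concl}

For a random population, the number of communications needed to reach an exactly feasible almost-Nash equilibrium is governed by the sampling radius of the network. This radius can be exponentially smaller than the diameter.

\subsection{Immediate generalizations}

\subsubsection{Merely monotone games} Suppose that our assumptions hold with $\alpha=0$. Adding $\eps\|z_1\|^2/(4D^2)$ to each cost restores them and changes the costs by at most $\eps/4$. For fixed $\eps$, the optimal order thus remains $r_\Gamma(1)$.

\subsubsection{Higher confidence} For integers $j\ge1$ we have $\Psi(R,j\kappa)\le\Psi(R,\kappa)^j$. Multiplying $R$ by $j$ therefore reduces the failure probability to $10^{-j}$, provided that also $N\ge Kj$.

\subsubsection{Other populations} Theorem~\ref{thm:det} is deterministic. It applies to any population whose clusters are typical, however the agents were placed.

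\subsection{Future directions}

Several questions are left open. For equilibria that need not be variational, at capacities that are not regular, we know the optimal dependence on the network for fixed $\eps$, but the dependence on $\eps$ is only located between $r_\Gamma(\eps)$ and $r_\Gamma(\eps^3)$. With short messages our bounds lose a factor polynomial in $1/\eps$. The proof of statement 3) uses the absence of shared randomness. Finally, Step 4 relies on $\Z$ being a polyhedron, and curved coupling constraints may behave quite differently.

\appendix[Proof of Theorem~\ref{thm:ring}]

Write $W=T^\nu$ and $x=\bar x_\nu$. The constraints are affine, so there is $\lambda\ge0$ with
\[
x^i=\Pi_{[-D,D]}[\theta^i-\mu^i],\qquad\mu\defeq W\lambda,\qquad s\defeq-Wx\ge0,\qquad\lambda^\top s=0 .
\]

\emph{The individual constraints are inactive.} Let $d(i,j)$ be the distance on the ring. For $1\le\nu\le N^2$, the usual estimates of binomial probabilities give an absolute $a\in(0,1)$ such that
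\[
W_{ij}\ge a\nu^{-1/2}\ \text{ if }d(i,j)\le\sqrt\nu,\qquad W_{ij}\le a^{-1}\nu^{-1/2}e^{-a\,d(i,j)^2/\nu}\ \text{ for all }i,j .
\]
Take $D>3/a$, so that $x^i\le3-\min\{\mu^i,D\}$. Let $I$ be an arc of $\lceil\sqrt\nu\rceil$ nodes with $\lambda(I)\defeq\sum_{i\in I}\lambda^i>0$. Then $\mu^i\ge a\lambda(I)/\sqrt\nu$ on $I$. Choose $j\in I$ with $\lambda^j>0$. From $s^j=0$ we get
\[
3\ge\sum_iW_{ji}\min\{\mu^i,D\}\ge a\min\{a\lambda(I)/\sqrt\nu,\,D\}.
\]
Hence $\lambda(I)\le3\sqrt\nu/a^2$. Covering the ring by such arcs and using the upper bound on $W_{ij}$ gives $\max_i\mu^i\le D_0$, with $D_0\ge1$ absolute and independent of $D$. Fix $D>\max\{3/a,D_0\}$. Then $x=\theta-W\lambda$, and so
\begin{equation}\label{eq:four}
W\theta=W^2\lambda-s,\qquad\sum_i\lambda^i=\sum_i\mu^i\le D_0N .
\end{equation}

\emph{An equilibrium has little slack.} Some agent has $x^i\le0$. It can raise $x^i$ by $\min\{\sum_js^j,\frac12\}$ and gains at least half of this amount. If $x$ is an $\eps$-Nash equilibrium with $\eps<\frac14$, then $\sum_js^j\le2\eps$.

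\emph{A test frequency.} For $0\le k<N/2$, the vector $e=[\cos(2\pi ki/N)]_{i=1}^N$ is an eigenvector of $W$ with eigenvalue $w_k=\cos^{2\nu}(\pi k/N)$. Put $y_0=1/(40D_0)$ and take the first $k$ with $w_k\le y_0/\sqrt N$. For large $N$ it exists, and $k\ge1$.

Let $\psi=\pi(k-1)/N$. Minimality of $k$ gives $1+\tan^2\psi\le(\sqrt N/y_0)^{1/\nu}$. Thus $\tan\psi=O(N^{1/4})$ always, and $\tan^2\psi=O(\nu^{-1}\log N)$ if $\nu\ge\log N$. As $\nu\le N^2/\log N$, in all cases $\nu\tan\psi=O(N)$. Therefore
\[
\frac{w_k}{w_{k-1}}=\Big(\cos\frac\pi N-\tan\psi\,\sin\frac\pi N\Big)^{2\nu}
\]
is at least an absolute constant $c_1>0$. So $y\defeq w_k\sqrt N$ lies in $[c_1y_0,y_0]$.

\emph{Conclusion.} The variable $e^\top\theta$ has mean zero and variance $N/2$. By the Berry--Esseen theorem, $|e^\top\theta|\ge\sqrt N/20$ with probability at least $9/10$ for large $N$. Suppose that this holds and that $x$ is an $\eps$-Nash equilibrium with $\eps<\frac14$. Multiplying \eqref{eq:four} by $e^\top$ gives
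\[
y/20\le D_0y^2+2\eps\le y/40+2\eps .
\]
Hence $\eps\ge c_1y_0/80$, and any smaller $\eps_0$ proves the theorem. \hfill$\blacksquare$

\end{document}
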